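# Regret Limits of White and Open-Loop Additive Exploration in LQG Control of Lightly Damped Plants with Many Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much regret can be saved in Linear Quadratic Gaussian (LQG) control by redesigning an additive exploration signal. The plants are stable, have one complex mode and $m$ complex inputs, have gain at most one, and have a disturbance spectrum of bounded $L_2$ norm. No stability margin is assumed. We consider policies whose feedback terms span at most a quarter of the input space, with $m$ above a universal constant and horizon $T\ge4m^2$. White exploration has minimax regret of order $m^{4/7}T^{5/7}$, however its covariance is adapted to the data. So does exploration of any colour that is fixed in advance. A sinusoid tuned from the data attains $m\sqrt T$, which no policy can improve. These rates are sharp up to one factor of $\log T$. The $T^{5/7}$ lower bound covers the algorithms LQG-NAIVE and LQG-IF2E of Athrey et al., with any tuning, once $m\ge8\lceil\log_2T\rceil$.

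## I. INTRODUCTION

A controller that does not know its plant must spend some input energy on learning it. The simplest method is to add white noise to a Certainty Equivalence Controller (CEC), which is known as naive exploration. Its performance is measured by the regret, the excess cost over $T$ steps relative to the optimal controller.

For the Linear Quadratic Regulator (LQR), naive exploration is optimal in both the horizon and the dimensions [2]. Athrey et al. [1] carry it over to the LQG setting, building on [3], [4]. Their algorithm LQG-NAIVE uses a variance schedule fixed in advance, and they state a regret bound of $\tilde{\mathcal O}(\sqrt T)$ with plant-dependent constants. Their second algorithm, LQG-IF2E, follows [5] and sets the variance in closed loop from the Fisher Information Matrix (FIM). The two perform alike in their simulations.

Other results suggest that little is left to gain. In [6], a $\sqrt T$ lower bound is proved for a class of partially observed systems. In [7], the minimax rates of expected regret are classified for fixed compact affine families, and the learning policies there use white probing, or none, after start-up pulses. The lower bounds in [8] concern learning LQG controllers from offline data. In system identification, by contrast, the advantage of shaped and adaptive inputs is well known [9], [10], [11]. To our knowledge, this advantage has not been shown to change a regret exponent.

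We show that it does, once the guarantee must hold uniformly over lightly damped plants. The main obstacle is that feedback also explores: a policy can produce coloured excitation by changing its controller. However, a CEC of order $n_x$ acts in only $n_x$ input directions, and a doubling schedule uses only logarithmically many controllers. On a plant with enough inputs, most directions must therefore be learned from the additive signal, whichever estimator is used.

Our proofs use the principle that regret limits information [2], [6], a Gaussian-prior argument from linear bandits [12], and the disturbance-reconstruction form of the controller [13]. The contributions are as follows:

- On an explicit family of plants, we prove an $m^{4/7}T^{5/7}$ lower bound for policies with low-rank feedback whose exploration is either white or open-loop. White noise fixed in advance attains it up to a factor $\log T$.
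- On the same family, we give a policy with a data-tuned sinusoidal exploration signal and regret $\mathcal O(m\sqrt T\log T)$. This is optimal among all policies up to the logarithm.

The hardest plant depends on $T$, so these results are consistent with $\sqrt T$ bounds for a fixed plant.

## II. PRELIMINARIES

### A. Notations

The conjugate transpose is written $(\cdot)^{\mathsf H}$, and $\mathcal{CN}(0,\Gamma)$ is the circular complex Gaussian law. We write $f\lesssim g$ or $f=\mathcal O(g)$ for an inequality up to a **universal** constant, and $f\asymp g$ if it holds in both directions.

For a signal, $\|f\|^2=\sum_{t<T}\|f_t\|^2$. Filters are functions of the delay $\zeta$ and start at rest at time $0$. Their peak gain is $\|\cdot\|_\infty$. A hat on a model quantity means that it is computed from the estimated model.

### B. Problem setting

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+z_t,\qquad c_t=|y_t|^2+\|u_t\|^2, \tag{1}$$
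with $x_t,y_t\in\mathbb C$, $u_t\in\mathbb C^m$, and independent noises $w_t,z_t\sim\mathcal{CN}(0,1)$. As in [1], $x_0$ is centred Gaussian with the steady-state prediction error variance.

A policy knows $T$ and chooses $u_t$ from $y_0,\dots,y_t$ and an independent random seed. With $J_*$ the optimal average cost,
$$\mathrm{Regret}(T)=\sum_{t<T}(c_t-J_*).$$

Put $h=1-|A|$. This is small when the mode is lightly damped or sampled quickly.

**Assumption II.1.** The unknown parameter $\Theta=(A,B,C)$ lies in
$$\mathcal S=\{\,0<h\le 1/2,\quad 0<\|CB\|\le h,\quad 0<C\le h^{3/4}\,\}.$$

The second condition says that the plant has $\mathcal H_\infty$ gain at most one. Up to constants, the third says that the spectrum of the uncontrolled output has bounded $L_2$ norm. It keeps the fluctuations of the uncontrolled cumulative cost of order $\sqrt T$ on all of $\mathcal S$.

Identifying $\mathbb C$ with $\mathbb R^2$ gives a real system with $n_x=n_y=2$, $n_u=2m$, $Q=I$, $R=I$ and $\sigma_w^2=\sigma_z^2=1/2$. It is stable, and $B$, $C$ and the Kalman gain all have rank two. It thus satisfies the standing assumptions of [1].

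### C. Innovation form and optimal controller

Write $a=|A|$, $q=C^2$, $v=q/(1-a^2)$ and $CB=hg^{\mathsf H}$, so that $\|g\|\le1$. For the state $Cx_t$, the Riccati equations are
$$s=q+\frac{a^2s}{1+s},\qquad p=1+\frac{a^2p}{1+h^2\|g\|^2p}.$$
From their positive solutions, define
$$\ell=\frac s{1+s},\quad A_f=A(1-\ell),\quad\beta=1-|A_f|,\quad A_c=\frac A{1+h^2\|g\|^2p},\quad k=hpA_c .$$
The number $\beta$ is the bandwidth of the Kalman filter. Appendix C verifies that
$$\begin{gathered}s\le\min\{v,\sqrt q\},\qquad v\le\sqrt h,\qquad \max\{h,\ell,\sqrt q/2\}\le\beta\le2h^{3/4},\\ 1/3\le hp\le1,\qquad h\le1-|A_c|\le2h,\qquad 1/9\le|k|\le1 .\end{gathered}\tag{2}$$

Introduce the filters
$$\mathcal L=\frac{h\zeta}{1-A\zeta},\quad \mathcal H=\frac{1-A_f\zeta}{1-A\zeta},\quad \mathcal W=\frac{h\zeta}{1-A_f\zeta},\quad \mathcal Q=\frac{k\ell}{1-A_f\zeta}\cdot\frac{1-A\zeta}{1-A_c\zeta}.$$
Then $\|\mathcal L\|_\infty=1$ and $\|\mathcal Q\|_\infty\le2$. Under every policy,
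$$y=\mathcal L g^{\mathsf H}u+y^0,\qquad y^0=\mathcal He. \tag{3}$$
The innovations $e_t$ are i.i.d. $\mathcal{CN}(0,1+s)$ and do not depend on the inputs.

Driven by the same noises, the optimal controller produces
$$\hat x_t=A_c\hat x_{t-1}+\ell e_t,\qquad y^\star_t=A_c\hat x_{t-1}+e_t,\qquad u_t^\star=-gd_t, \tag{4}$$
where $\hat x_{-1}=0$ and $d=k\hat x=\mathcal Qy^0$.

Finally, (3) is a linear regression in $g$, with information matrix $V$:
$$\mathcal H^{-1}y=g^{\mathsf H}\psi+e,\qquad\psi=\mathcal Wu,\qquad V=\frac1{1+s}\sum_{t<T}\psi_t\psi_t^{\mathsf H}. \tag{5}$$

## III. ADAPTIVE CONTROL WITH ADDITIVE EXPLORATION

### A. White and open-loop exploration

**Definition III.1.** A policy has *low-rank feedback* if it generates causal signals $\nu$ and $\eta$ with $u_t=\nu_t+\eta_t$, and on every run $\nu_0,\dots,\nu_{T-1}$ span a complex subspace of dimension at most $m/4$. Its exploration signal $\eta$ is

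- *white* if the conditional law of $\eta_t$ given $y_{0:t},\nu_{0:t},\eta_{0:t-1}$ is symmetric about zero;
- *open-loop* if the whole sequence $\eta$ is a function of the seed.

The feedback $\nu$ may be nonlinear, and its subspace may be chosen adaptively. White exploration may have any data-dependent covariance. Open-loop exploration includes coloured noise, multisines and chirps.

Both algorithms of [1] use white exploration, including in their warm-up. In each episode their feedback is $-\hat K\hat x$ with a fixed $\hat K\in\mathbb R^{2m\times2}$, and there are at most $\lceil\log_2T\rceil$ episodes. They therefore have low-rank feedback when $m\ge8\lceil\log_2T\rceil$. This holds for every tuning, and for every estimator that returns a model of order $n_x$.

### B. Tuned exploration

Algorithm 1 has two variants, LQG-TUNED and LQG-WHITE. Each spends an expected energy $\Lambda$ per input channel, where
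$$\Lambda=\lceil\kappa\sqrt T\log T\rceil\ \ \text{(TUNED)},\qquad \Lambda=\lceil\kappa\, m^{-3/7}T^{5/7}\log T\rceil\ \ \text{(WHITE)},$$
and $\kappa$ is a large universal constant.

The pairs $(A,v)$ allowed by $\mathcal S$ form a bounded subset of $\mathbb R^3$. Let $\mathcal N$ be a $T^{-3}$-net inside this set, with $\mathcal O(T^9)$ points.

**Algorithm 1** (halted at time $T$ in whichever phase it has reached).

1. **White probing (LQG-WHITE only).** Apply i.i.d. $\mathcal{CN}(0,I/m)$ inputs until time $t_0=m\Lambda$. For LQG-TUNED, put $t_0=0$.
2. **Listening.** Apply zero input, and let
$$Y_{n,j}=\sum_{t=t_0}^{t_0+n-1}y_{t+j}\bar y_t,\qquad N=\min\{n:|Y_{n,1}|\ge\Lambda\}.$$
If $N>T/m$, keep the input at zero until the end. Otherwise, at time $t_0+2N$, choose $(\hat A,\hat v)\in\mathcal N$ minimizing $\max_{1\le j\le N}|Y_{N,j}/N-\hat v\hat A^j|$.
3. **Tuned probing (LQG-TUNED only).** Apply $\sqrt{\Lambda/N}\,(\hat A/|\hat A|)^t$ to each of the $m$ channels in turn, for $N$ steps each.
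4. **Estimation.** Fit $g$ by least squares in $(\hat{\mathcal H}^{-1}y)_{t+1}\approx g^{\mathsf H}(\hat{\mathcal W}u)_{t+1}$ over the probing times $t$. Let $\hat g$ be the projection of the fit onto the unit ball.
5. **Control.** Apply $u_t=-\hat g\,[\hat{\mathcal Q}(y-\hat{\mathcal L}\hat g^{\mathsf H}u)]_t$, with the filters run on the whole record.

The last phase is the CEC, written in terms of an estimate of $y^0$. In both variants the feedback spans at most one direction. The exploration of LQG-WHITE is both white and open-loop.

## IV. REGRET BOUNDS

The bounds rest on three auxiliary results:

1. Regret is equivalent to the squared distance from the optimal input (Lemma IV.1).
2. This distance limits the information about $g$ (Lemma IV.2).
3. Algorithm 1 obtains accurate estimates whenever it starts to control (Lemma IV.3).

### A. Auxiliary results

Let $X=\|u-u^\star\|^2$.

**Lemma IV.1.** Let $\Theta\in\mathcal S$, $hT\ge1$ and $\tau\ge1$. Under any policy, with probability at least $1-e^{-\tau}$,
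$$\tfrac12X-\mathcal O(\tau\sqrt T)\le\mathrm{Regret}(T)\le3X+\mathcal O(\tau\sqrt T).$$

For the lower bound, fix $h\in(0,1/2]$ and draw the plant from the prior
$$C=h^{3/4},\qquad A=(1-h)e^{i\varphi},\qquad\varphi\sim\mathrm{Unif}[0,2\pi),\qquad g\sim\mathcal{CN}\big(0,I/(100m)\big), \tag{6}$$
with $\varphi$ and $g$ independent. By Markov's inequality, $\mathbb P(\Theta\in\mathcal S)\ge0.99$. Equations (3) and (5) hold for every $g$.

**Lemma IV.2.** Let $m\ge12$ and $\mathcal E>0$. Put $\mu=h^2/\beta$ for a policy with low-rank feedback and white or open-loop exploration, and $\mu=h^2/\beta^2$ for an arbitrary policy. Let $\mathcal G$ be the event that at least $m/6$ eigenvalues of $V$ are at most $60\mu\mathcal E/m$. Under (6),
$$\mathbb P(\Theta\in\mathcal S,\ X\le\mathcal E,\ \mathcal G^c)\le0.1 .$$

**Lemma IV.3.** Let $T\ge4m^2$, $\Theta\in\mathcal S$ and $hT\ge1$. Let $t_1$ be the time at which the control phase of Algorithm 1 starts, or $T$ if it never does. Put $\epsilon^2=m\Lambda/(\kappa^2vT)$.

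For $\kappa$ large enough, the following holds with probability at least $1-1/(2T)$. We have $vt_1\lesssim m\Lambda$. If $t_1<T$, then also $vT\ge\frac34m\Lambda$ and
$$\|\hat g-g\|+\|\hat{\mathcal L}/\mathcal L-1\|_\infty+\|\hat{\mathcal Q}/\mathcal Q-1\|_\infty\lesssim\epsilon .$$
The implied constants do not depend on $\kappa$.

### B. Main results

**Theorem IV.1.** There are universal constants $\kappa_0,\kappa_1>0$ such that the following holds for $m\ge\kappa_0$ and $\kappa_0/T\le h\le1/2$.

(a) For every policy with low-rank feedback and white or open-loop exploration, there is a $\Theta\in\mathcal S$ with $|A|=1-h$ on which, with probability greater than $1/2$,
$$\mathrm{Regret}(T)\ge\kappa_1\min\{h^{1/2}T,\ m\,h^{-3/8}\sqrt T\}.$$

(b) For an arbitrary policy, the same holds with the bound $\kappa_1\min\{h^{1/2}T,\ m\sqrt T\}$.

**Theorem IV.2.** Let $T\ge4m^2$. For every $\Theta\in\mathcal S$, with probability at least $1-1/T$,
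$$\mathrm{Regret}(T)\lesssim\begin{cases}m\sqrt T\log T&\text{for LQG-TUNED},\\ m^{4/7}T^{5/7}\log T&\text{for LQG-WHITE}.\end{cases}$$

Define the *minimax regret* of a class of policies as the infimum of the bounds that one of its members meets with probability at least $1/2$ on every $\Theta\in\mathcal S$. Taking $h=(m^2/T)^{4/7}$ in (a) and $h=1/2$ in (b) gives the following.

**Corollary IV.1.** Let $m\ge\kappa_0$ and $T\ge4m^2$. Up to a factor $\mathcal O(\log T)$, the minimax regret of policies with low-rank feedback is:

| Exploration | Open-loop | May depend on the data |
|---|---|---|
| White | $m^{4/7}T^{5/7}$ | $m^{4/7}T^{5/7}$ |
| Any colour | $m^{4/7}T^{5/7}$ | $m\sqrt T$ |

In particular, let $T$ be large and $m=8\lceil\log_2T\rceil$. Every tuning of LQG-NAIVE or LQG-IF2E then has regret $\gtrsim T^{5/7}$ on some plant in $\mathcal S$, with probability greater than $1/2$. LQG-TUNED has regret $\mathcal O(\sqrt T\log^2T)$ on every plant in $\mathcal S$, with probability at least $1-1/T$.

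The intuition comes from (5). Inputs reach the regression through $\mathcal W$, which passes a band of width $\beta$ around the resonance. White noise places only a fraction of order $\beta$ of its energy in this band. So does any open-loop signal, on average over the unknown resonance frequency. Balancing exploration against estimation error turns this loss into a factor $\beta^{-1/2}\asymp h^{-3/8}$ in the regret.

**Remark IV.1.** The loss is caused by partial observation. Without $z_t$, the information matrix for $g$ is $(h^2/q)\sum_tu_tu_t^{\mathsf H}$, in which the colour of the input plays no role. For white exploration, the proof also works with any fixed $\varphi$, so that lower bound holds even when $A$ and $C$ are known.

**Remark IV.2.** Some restriction on the feedback is necessary, since otherwise any policy can be written with $\eta=0$. Theorem IV.1(a) covers a bounded number of CEC episodes with a sufficiently large fixed $m$, and doubling episodes with $m$ of order $\log T$. It makes no claim about doubling episodes when $m$ is fixed and $T\to\infty$.

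## V. CONCLUSIONS

On a family of lightly damped plants with many inputs, we have determined up to a logarithmic factor what additive exploration can achieve under low-rank feedback. Adapting the covariance of white noise leaves the regret exponent at $5/7$, and so does colouring the signal in advance. Choosing its frequency from the data lowers the exponent to $1/2$. A closed-loop exploration rule for these plants should therefore adapt the spectrum of its signal. The corresponding exponents for plants with several modes remain open.

## APPENDIX

Appendix A proves the lemmas and Appendix B proves the theorems. Both use the tools in Appendix C, which depend only on Section II.

### A. Proofs of Lemmas IV.1–IV.3

#### Proof of Lemma IV.1

Put $\Delta=y-y^\star=\mathcal Lg^{\mathsf H}(u-u^\star)$. Then $\Delta_0=0$, $\|\Delta\|^2\le X$, and $|\Delta_T|^2\le hX$ by Cauchy–Schwarz.

Let $\xi_t=A_c\hat x_{t-1}$. By (4), $u_t^\star=-hpg\,\xi_{t+1}$, so
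$$u_t^{\star\mathsf H}(u_t-u_t^\star)=-p\bar\xi_{t+1}(\Delta_{t+1}-A\Delta_t).$$
The Riccati equation gives $p\bar A_cA=p-1$. With $\chi=1+(p-1)\ell$, it follows that
$$\bar y_t^\star\Delta_t+u_t^{\star\mathsf H}(u_t-u_t^\star)=\chi\bar e_t\Delta_t+p\bar\xi_t\Delta_t-p\bar\xi_{t+1}\Delta_{t+1}.$$
Writing $c_t^\star$ for the stage cost of the optimal controller, we obtain
$$\sum_{t<T}(c_t-c_t^\star)=X+\|\Delta\|^2+2\chi Z-2p\,\mathrm{Re}(\bar\xi_T\Delta_T),\qquad Z=\sum_{t<T}\mathrm{Re}(\bar e_t\Delta_t). \tag{7}$$

*The martingale term.* The variable $\Delta_t$ is determined by the seed and $e_0,\dots,e_{t-1}$, and $1+s\le2$. Hence $\mathbb E\exp(\lambda Z-\lambda^2\|\Delta\|^2/2)\le1$ for real $\lambda$. Taking $\lambda=\pm1/(4\chi)$ gives
$$2\chi|Z|\le X/4+8\chi^2\tau$$
with probability at least $1-2e^{-\tau}$. By (2), $\chi^2\le4h^{-1/2}\le4\sqrt T$.

*The terminal term.* Its modulus is at most $X/4+4hp^2|\xi_T|^2$. Here $\xi_T$ is Gaussian and $hp^2\mathbb E|\xi_T|^2\le v/h\le\sqrt T$ by Lemma C.2(b). So the term is at most $X/4+4\tau\sqrt T$ with probability at least $1-e^{-\tau}$.

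*The optimal cost.* By (4) and Lemma C.2(b), $0\le J_*-\mathbb Ec_t^\star\le2va^{2t}$. These differences sum to at most $2\sqrt T$. Moreover, $\sum c_t^\star$ is a quadratic form in $y^0$ of norm at most $13$. By Lemmas C.1 and C.2(a), it is within $\mathcal O(\tau\sqrt T)$ of its mean with probability at least $1-e^{-\tau}$.

Inserting these bounds in (7) and replacing $\tau$ by $\tau+2$ proves the lemma. ∎

#### Proof of Lemma IV.2

We show that on $\{\Theta\in\mathcal S,\ X\le\mathcal E\}$, outside an event of probability at most $0.1$, there is an orthogonal projector $\Pi$ with
$$\operatorname{rank}\Pi\ge m/3,\qquad \|\Pi\psi\|^2\le10\mu\mathcal E. \tag{8}$$
By Ky Fan's minimum principle, the $\lceil m/3\rceil$ smallest eigenvalues of $V$ then sum to at most $10\mu\mathcal E$. This implies $\mathcal G$.

*Arbitrary policies.* Let $\Pi$ project onto $g^\perp$. Then $\Pi\psi=\mathcal W\Pi(u-u^\star)$, and (8) follows from $\|\mathcal W\|_\infty=h/\beta$.

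For the other two cases, let $M=\lfloor m/4\rfloor$. Let $\Pi_t$ project onto the orthogonal complement of $\mathrm{span}\{g,\nu_0,\dots,\nu_t\}$. Since $\Pi_t\eta_t=\Pi_t(u_t-u_t^\star)$,
$$\sum_{t<T}\|\Pi_t\eta_t\|^2\le X. \tag{9}$$
The squared impulse response of $\mathcal W$ sums to $h^2/(1-|A_f|^2)\le h^2/\beta=\mu$.

*White exploration.* Condition on $\Theta$ and define
$$\eta_t'=\Pi_t\eta_t\,\mathbf 1\Big\{\sum_{j\le t}\|\Pi_j\eta_j\|^2\le\mathcal E\Big\}.$$
Given $y_{0:t},\nu_{0:t},\eta_{0:t-1}$, this is a bounded odd function of $\eta_t$. Thus $\eta'$ is a martingale difference sequence with $\|\eta'\|^2\le\mathcal E$. Cross terms vanish, so $\mathbb E\|\mathcal W\eta'\|^2\le\mu\mathcal E$.

Take $\Pi=\Pi_{T-1}$, whose rank is at least $m-M-1$. If $X\le\mathcal E$, then (9) gives $\eta'_t=\Pi_t\eta_t$ for all $t$, and therefore $\Pi\psi=\Pi\mathcal W\eta'$. Markov's inequality yields (8).

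*Open-loop exploration.* Let $\Pi^\circ$ project onto eigenvectors of the $m-M-1$ smallest eigenvalues of $\sum_t\eta_t\eta_t^{\mathsf H}$. By Ky Fan's principle and (9),
$$\|\Pi^\circ\eta\|^2\le\|\Pi_{T-1}\eta\|^2\le X.$$
The signal $\eta'=\Pi^\circ\eta\,\mathbf 1\{\|\Pi^\circ\eta\|^2\le\mathcal E\}$ depends only on the seed, so it is independent of $\varphi$. The coefficients of $\mathcal W$ are $h|A_f|^je^{ij\varphi}$. Averaging over $\varphi$ removes the cross terms and again gives $\mathbb E\|\mathcal W\eta'\|^2\le\mu\mathcal E$.

Let $\Pi$ project onto the vectors in the range of $\Pi^\circ$ that are orthogonal to every $\nu_t$. Its rank is at least $m-2M-1\ge m/3$. If $X\le\mathcal E$, then $\Pi\psi=\Pi\mathcal W\eta'$, and Markov's inequality yields (8). ∎

#### Proof of Lemma IV.3

Since $T\ge m^2$, both variants have $\Lambda\ge\kappa\sqrt T\log T$. Unless stated otherwise, we use Lemma C.1 with $\tau$ a large multiple of $\log T$, which allows union bounds over polynomially many events.

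*Step 1: The stopping time.* Until listening ends, $y$ equals the Gaussian process $\tilde y$ of Lemma C.2(a). Define $Y_{n,j}$ and $N$ from $\tilde y$, with $N=T+1$ if no $n\le T$ qualifies. Lemmas C.1 and C.2(a) give, simultaneously for $1\le j\le n\le T$,
$$|Y_{n,j}-nvA^j|\lesssim\sqrt n\log T+h^{-1/2}. \tag{10}$$
For large $\kappa$, this error is at most $\Lambda/4$. As $a\ge1/2$, we get $vN\le3\Lambda$, and also $vN\ge\frac34\Lambda$ if $N\le T$.

If $N>T/m$, then $t_1=T<mN$. Otherwise $t_1\le m\Lambda+(m+2)N$. In both cases $vt_1\lesssim m\Lambda$.

From now on suppose $t_1<T$. Then $N\le T/m$, and hence
$$vT\ge\tfrac34m\Lambda,\qquad\epsilon\lesssim1/\kappa,\qquad hN\ge v^2N\ge\Lambda^2/(2N)\ge\kappa^2/2 . \tag{11}$$

*Step 2: The disturbance model.* By (10), (11) and the fineness of the net,
$$\max_{1\le j\le N}|\hat v\hat A^j-vA^j|\lesssim\frac{\log T}{\sqrt N}\lesssim\epsilon v .$$
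Put $\rho=\hat A/A$ and $J=\lceil1/h\rceil$. Then $J+1\le N$ and $a^{J+1}\ge1/16$. Thus $|(\hat v/v)\rho^j-1|\lesssim\epsilon$ for $1\le j\le J+1$. Dividing by the case $j=1$ gives $|\rho^j-1|\lesssim\epsilon$ for $0\le j\le J$, so
$$|\rho-1|=\frac{|\rho^J-1|}{|\sum_{j<J}\rho^j|}\lesssim\epsilon h.$$
Consequently,
$$|\hat A-A|\lesssim\epsilon h,\qquad|\hat v/v-1|\lesssim\epsilon . \tag{12}$$
Lemma C.3 therefore applies. In particular, $\hat h\asymp h$ and $\hat\beta\asymp\beta$.

In Steps 3 and 4 we treat $N$ and $(\hat A,\hat v)\in\mathcal N$ as fixed values satisfying (11) and (12). A union bound over these $\mathcal O(T^{10})$ choices covers the values actually selected.

*Step 3: The regression matrix.* Let $\Psi$ have rows $(\hat{\mathcal W}u)_{t+1}^\top$, where $t$ ranges over the probing times. We claim that
$$\|\Psi b\|^2\asymp\mu\Lambda\quad\text{for all unit }b\in\mathbb C^m, \tag{13}$$
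with $\mu=h^2/\beta^2$ for LQG-TUNED and $\mu=h^2/\beta$ for LQG-WHITE.

For LQG-TUNED, the entries of $\Psi b$ have modulus $\sqrt{\Lambda/N}\,(\hat h/\hat\beta)|o_t|$. Here $o$ starts at rest and obeys
$$o_t=(1-\hat\beta)o_{t-1}+\hat\beta b_i$$
while channel $i$ is probed. This filter has gain one, so $\sum|o_t|^2\le N$.

On the $i$th block, $o$ is the constant $b_i$ plus a multiple of the vector $\gamma=((1-\hat\beta)^j)_{j<N}$. Summing geometric series gives $(\sum_j\gamma_j)^2/\|\gamma\|^2\le2/\hat\beta$. Projecting orthogonally to $\gamma$ shows that the block has energy at least $(N-2/\hat\beta)|b_i|^2$. By (11), this is at least $N|b_i|^2/2$, which proves (13).

For LQG-WHITE, (11) gives
$$\Lambda\beta\ge\Lambda v^2\gtrsim m^2\Lambda^3/T^2\ge\kappa\log T.$$
The vector $\Psi b$ is white noise of variance $1/m$ passed through $\hat{\mathcal W}$ for $m\Lambda$ steps. Its covariance $\Gamma$ does not depend on $b$, and
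$$\operatorname{Tr}\Gamma\asymp\mu\Lambda,\qquad\|\Gamma\|\lesssim\frac{h^2}{m\beta^2},\qquad\frac{\operatorname{Tr}\Gamma}{\|\Gamma\|}\gtrsim\kappa m\log T .$$
Apply (17) with $\tau\asymp m+\log T$ on a $1/4$-net of the unit sphere with at most $9^{2m}$ points. For large $\kappa$, the deviations on the net are at most $\frac14\operatorname{Tr}\Gamma$. Hence $\|\Psi^{\mathsf H}\Psi-(\operatorname{Tr}\Gamma)I\|\le\frac12\operatorname{Tr}\Gamma$, which proves (13).

*Step 4: The input gain.* By (3),
$$\hat{\mathcal H}^{-1}y=(\mathcal L/\hat{\mathcal L})\,g^{\mathsf H}\hat{\mathcal W}u+(\mathcal H/\hat{\mathcal H})e .$$
The input vanishes before probing. The response vector is therefore $(I+D)\Psi\bar g+e'$, where $\|D\|\lesssim\epsilon$ by Lemma C.3. The vector $e'$ is Gaussian, independent of $\Psi$, and has covariance of norm $\mathcal O(1)$. By (13) and (17),
$$\|\hat g-g\|^2\lesssim\epsilon^2+\frac{m\log T}{\mu\Lambda}.$$

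For LQG-TUNED, (2) gives $1/\mu\le4h^{-1/2}\le4/v$, so the last term is $\mathcal O(\epsilon^2)$. For LQG-WHITE, $1/\mu\le2h^{-5/4}\le2v^{-5/2}$. By (11), the last term is then at most a constant times
$$\frac{m\log T}{v\Lambda}\Big(\frac T{m\Lambda}\Big)^{3/2}=\frac{m\Lambda}{vT}\cdot\frac{m^2T^{5/2}\log T}{(m\Lambda)^{7/2}}\le\epsilon^2 .$$
Thus $\|\hat g-g\|\lesssim\epsilon$, and Lemma C.3 gives the remaining bounds. ∎

### B. Proofs of Theorems IV.1 and IV.2

#### Proof of Theorem IV.1

Suppose that $\mathcal R\ge0$ satisfies $\mathbb P_\Theta(\mathrm{Regret}(T)\le\mathcal R)\ge1/2$ for every $\Theta\in\mathcal S$ with $|A|=1-h$. It suffices to bound $\mathcal R$ from below. Draw $\Theta$ from (6).

*Low regret reveals the direction of $g$.* Apply Lemma IV.1 with $\tau=5$, and let $\mathcal E=2\mathcal R+\mathcal O(\sqrt T)$ be the resulting bound on $X$. For large $\kappa_0$, Lemma C.2(b) and (17) show that $\|d\|^2\gtrsim h^{1/2}T$ with probability at least $0.99$, given any $\Theta\in\mathcal S$ drawn from (6). Hence the event
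$$\Theta\in\mathcal S,\qquad X\le\mathcal E,\qquad\|d\|^2\gtrsim h^{1/2}T \tag{14}$$
has probability at least $0.99\cdot0.48>0.4$.

Let $U=[u_0\ \cdots\ u_{T-1}]$, and let $P$ project onto the orthogonal complement of a leading left singular vector of $U$. The corresponding optimal matrix $U^\star=-gd^\top$ has rank at most one. The Eckart–Young theorem therefore gives $\|PU\|_{\mathrm F}\le\|U-U^\star\|_{\mathrm F}=\sqrt X$. It follows that $\|Pg\|\,\|d\|=\|PU^\star\|_{\mathrm F}\le2\sqrt X$. On (14), we obtain
$$\|Pg\|^2\lesssim\frac{\mathcal E}{h^{1/2}T}. \tag{15}$$

*Limited information hides it.* Condition on $\varphi$, the seed and $y_0,\dots,y_{T-1}$. These determine $P$, $V$ and the event $\mathcal G$. By (5), the conditional law of $g$ is complex Gaussian with covariance $(100mI+V)^{-1}$.

On $\mathcal G$, intersect the range of $P$ with the span of the eigenvectors of $V$ whose eigenvalues are at most $60\mu\mathcal E/m$. This subspace has dimension $j\ge m/6-1\ge m/12$. The projection of $g$ onto it has covariance at least $\sigma^2I$, where
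$$\sigma^2=(100m+60\mu\mathcal E/m)^{-1}.$$
Its density is thus at most $(\pi\sigma^2)^{-j}$. A ball of radius $r$ in $\mathbb C^j$ has volume $(\pi r^2)^j/j!$. Taking $r^2=j\sigma^2/30$ bounds the conditional probability of that ball by $(j/30)^j/j!\le0.1$. Therefore
$$\mathbb P\big(\mathcal G,\ \|Pg\|^2\le m\sigma^2/360\big)\le0.1. \tag{16}$$

*Combining the two.* By Lemma IV.2 and (16), some outcome in (14) has $\|Pg\|^2>m\sigma^2/360$. With (15), this gives $\mathcal E\gtrsim h^{1/2}T\min\{1,m^2/(\mu\mathcal E)\}$, and so
$$\mathcal E\gtrsim\min\Big\{h^{1/2}T,\ m\sqrt{h^{1/2}T/\mu}\Big\}.$$
Since $\beta\ge h^{3/4}/2$, we have $\mu\le2h^{5/4}$ in case (a) and $\mu\le4h^{1/2}$ in case (b). This gives the two stated minima.

Both minima are at least $\sqrt{\kappa_0T}$. For large $\kappa_0$, the term $\mathcal O(\sqrt T)$ in $\mathcal E$ is absorbed, and the same lower bounds hold for $\mathcal R$. ∎

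#### Proof of Theorem IV.2

We show that $\mathrm{Regret}(T)\lesssim m\Lambda$. Each concentration bound below uses a large enough multiple of $\log T$ for $\tau$. Together with Lemma IV.3, they fail with probability at most $1/T$.

The probing energy is $\mathcal O(m\Lambda)$. This holds by construction for LQG-TUNED and by (17) for LQG-WHITE.

*Case $hT<1$.* Here $v+h\le2/\sqrt T$. Lemmas C.1 and C.2(a) give $|Y_{n,1}|<\Lambda$ for all $n\le T$, so the input stays zero from time $t_0$ on. They also give $\|y\|^2\le T+\mathcal O(\sqrt T\log T)$. Since $J_*\ge1$, the claim follows.

*Case $hT\ge1$.* By Lemma C.2(b) and (17), for all $n\le T$,
$$\sum_{t<n}|d_t|^2\lesssim vn+\sqrt T\log T .$$
With Lemma IV.3, this gives $\sum_{t<t_1}\|u_t-u_t^\star\|^2\lesssim m\Lambda$. If $t_1=T$, this already bounds $X$.

Otherwise, for $t\ge t_1$, (3) and (4) give
$$u-u^\star=(g-\hat g\,\hat{\mathcal Q}/\mathcal Q)\,d-\hat g\,\hat{\mathcal Q}\,(\mathcal Lg^{\mathsf H}-\hat{\mathcal L}\hat g^{\mathsf H})\,u .$$
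Both filters on the right have gain $\mathcal O(\epsilon)$ by Lemma IV.3, and $\|u\|\le\|d\|+\sqrt X$. Thus
$$X\lesssim m\Lambda+\epsilon^2\|d\|^2+\epsilon^2X .$$
Since $\epsilon\lesssim1/\kappa$, the last term can be absorbed. The middle term is $\mathcal O(m\Lambda)$ by the definition of $\epsilon$. Hence $X\lesssim m\Lambda$, and Lemma IV.1 completes the proof. ∎

### C. Technical tools

**Verification of (2).** We have $\frac32h\le1-a^2\le2h$, so $v\le q/h\le\sqrt h$. The filter equation gives $s\le q+a^2s$, that is, $s\le v$. It can be rewritten as
$$s^2+\alpha s=q,\qquad\alpha=1-a^2-q\in[h/2,2h].$$
Hence $s\le\sqrt q\le s+h$. The bounds on $\beta=(h+s)/(1+s)$ follow.

The control equation gives $p\le1/(1-a^2)\le1/h$, so $a/(1+h)\le|A_c|\le a$. Thus $|A_c|\ge1/3$, $1-|A_c|\le2h$ and $p=1/(1-a|A_c|)\ge1/(3h)$. Finally, $\ell\le\beta$ and $|A-A_c|\le h$ give $\|\mathcal Q\|_\infty\le2$.

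**Lemma C.1** (Hanson–Wright inequality [14]). Let $Z\sim\mathcal{CN}(0,\Gamma)$, let $M$ be a fixed matrix, and let $\tau\ge1$. With probability at least $1-e^{-\tau}$,
$$|Z^{\mathsf H}MZ-\operatorname{Tr}(M\Gamma)|\lesssim\|M\|\big(\|\Gamma\|_{\mathrm F}\sqrt\tau+\|\Gamma\|\tau\big).$$

This form follows from the real one by separating real and imaginary parts and using $\|\Gamma^{1/2}M\Gamma^{1/2}\|_{\mathrm F}\le\|M\|\|\Gamma\|_{\mathrm F}$. Since $\|\Gamma\|_{\mathrm F}^2\le\|\Gamma\|\operatorname{Tr}\Gamma$, the case $M=I$ gives
$$\big|\|Z\|^2-\operatorname{Tr}\Gamma\big|\le\tfrac18\operatorname{Tr}\Gamma+\mathcal O(\|\Gamma\|\tau). \tag{17}$$

**Lemma C.2.** Let $\Theta\in\mathcal S$.

(a) Let $\tilde y$ be the output when the inputs are i.i.d. $\mathcal{CN}(0,I/m)$ before a fixed time $t_0\ge0$ and zero afterwards. It is centred Gaussian, and for $j\ge0$,
$$\mathbb E\,\tilde y_{t+j}\overline{\tilde y_t}=A^jv_t+\mathbf 1\{j=0\},\qquad0\le v_t\le v+h,\qquad\sum_{t\ge t_0}|v_t-v|\le2h^{-1/2}.$$
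The covariance of any $n$ consecutive outputs has Frobenius norm at most $4\sqrt n$.

(b) We have $\mathbb E|\hat x_t|^2=v_c(1-|A_c|^{2t+2})$ for some $v_c\le v$. The covariance of $(d_t)_{t<n}$ has trace at most $vn$ and norm at most $h^{-1/2}$. If $C=h^{3/4}$ and $hn\ge2$, its trace is $\gtrsim h^{1/2}n$.

*Proof.* (a) Let $v_t$ be the variance of $Cx_t$. Then $v_0=s\le v$ and $v_{t+1}\le a^2v_t+q+h^2$, so $v_t\le v+h\le2\sqrt h$. For $t\ge t_0$, we have $v_{t+1}-v=a^2(v_t-v)$, which bounds the sum. The Frobenius norm is at most $\sqrt n\,(1+(v+h)\sqrt{2/h})\le4\sqrt n$.

(b) By (4), the formula holds with
$$v_c=\frac{s^2}{(1+s)(1-|A_c|^2)}\le v .$$
The norm of the covariance is at most $s^2/(1-|A_c|)^2\le q/h^2\le h^{-1/2}$.

If $q=h^{3/2}$, then $h\le\sqrt q$, so $q\le s^2+2\sqrt q\,s$ and $s\ge0.4\sqrt q$. Hence $v_c\gtrsim h^{1/2}$. The trace is at least $|k|^2v_c(n-1/h)$, which gives the last claim. ∎

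**Lemma C.3.** Let $(A,v)$ and $(\hat A,\hat v)$ be allowed by $\mathcal S$. Suppose that $|\hat A-A|\le\varepsilon h$ and $|\hat v/v-1|\le\varepsilon$, with $\varepsilon$ below a universal constant. Then $\hat h/h$, $\hat\beta/\beta$, $\hat{\mathcal L}/\mathcal L$ and $\hat{\mathcal H}/\mathcal H$ are all $1+\mathcal O(\varepsilon)$, uniformly on $|\zeta|\le1$. If also $\|g\|,\|\hat g\|\le1$ and $\|\hat g-g\|\le\varepsilon$, the same holds for $\hat{\mathcal Q}/\mathcal Q$.

*Proof.* The quantities $h$, $1-a^2$, $q$ and $\alpha$ have relative errors $\mathcal O(\varepsilon)$. If $\alpha$ and $q$ change by factors in $[1/r,r]$, the positive root of $s^2+\alpha s=q$ changes by a factor in $[r^{-2},r^2]$. Hence $s$ and $\ell$ have relative errors $\mathcal O(\varepsilon)$, and
$$|\hat A_f-A_f|\lesssim\varepsilon(h+\ell)\lesssim\varepsilon\beta.$$

The number $p'=hp$ is the positive root of
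$$\|g\|^2p'^2+(2-h-h\|g\|^2)p'=1 .$$
The linear coefficient is at least one, so $p'$ is Lipschitz in $(h,\|g\|^2)$. It follows that $|\hat A_c-A_c|\lesssim\varepsilon h$ and $|\hat k/k-1|\lesssim\varepsilon$.

The claims about the filters now follow by applying
$$\Big|\frac{1-\hat\lambda\zeta}{1-\lambda\zeta}-1\Big|\le\frac{|\hat\lambda-\lambda|}{1-|\lambda|},\qquad|\zeta|\le1,$$
to $\lambda=A$, $A_f$ and $A_c$. ∎
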